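# ASYMPTOTICALLY EXACT RADII OF $L_2$ CONFIDENCE SETS FOR SOBOLEV DENSITIES AND THEIR DERIVATIVES

Claude

*Autonomous unpublished manuscript*

The smallest radius of an $L_2$ confidence ball for a density, or for a derivative of order less than $k$, is determined with its asymptotic constant when the density lies in a Sobolev ball of integer order $k$ on the line. The error probability $b\le\frac12$ may depend on the sample size $n$, provided $\ln(1/b)=o(n)$. Pinsker's constant applies when $\ln(1/b)$ is small compared with $n^{1/(2k+1)}$, and a two-point bound is exact when it is large. In both cases kernel estimates attain the smallest radius. Between these cases the constant is the value of a variational problem, and no sequence of nonrandom kernels attains it.

The method is also applied to a normal mean restricted to an ellipsoid, with any Euclidean pseudometric. There linear estimates attain the smallest radius up to a factor which tends to one as $b\to0$, uniformly in the dimension, the ellipsoid and the pseudometric.

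*AMS subject classifications.* Primary 62G07; Secondary 62G15, 62C20.

*Key words and phrases.* Density estimation, minimal radius confidence set, Pinsker's theorem, moderate deviations, kernel estimates.

## 1. Introduction

The classical argument for kernel estimates is that no other procedure converges faster. Farrell (1972) proved this for the value of a density at a point. Meyer (1977) recast the question in terms of the radius of a confidence set with coverage $1-b$. By exhibiting pairs of densities which are hard to distinguish, he bounded this radius for densities, for derivatives, and for the integrated square error studied by Watson and Leadbetter (1963). These results compare orders of magnitude in $n$. They leave open what the smallest radius is, as a function of both $n$ and $b$, and whether a kernel estimate attains it.

The present paper answers both questions asymptotically, for integrated square error and Sobolev classes. Fix integers $0\le m<k$ and a number $\alpha>0$. Write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, and let $W=W_{k\alpha}$ be the class of probability densities on the line with $\|f^{(k)}\|^2\le\alpha$. For i.i.d. observations $X_1,\dots,X_n$, define
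$$\lambda_n(b)=\inf\Big\{u:\ \sup_{f\in W}P_f\big(\|\hat t_n-f^{(m)}\|>u\big)\le b\ \text{ for some estimate }\hat t_n\Big\}.\tag{1.1}$$
Define $\lambda_n^K(b)$ in the same way, allowing only kernel estimates $\hat t_n(x)=n^{-1}\sum_lK(x-X_l)$. Here $K\in L_2$ is nonrandom, but it may depend arbitrarily on $n$ and $b$.

Exact constants are known in two limiting situations. For mean integrated square error the constant was found by Pinsker (1980) in white noise, and for densities by Efroimovich and Pinsker (1982), Golubev (1992) and Schipper (1996). Tsybakov (1997) extended the white noise result to general fixed loss functions. In these results the least favorable prior has many small independent components.

At the other extreme are the large deviation bounds of Korostelev (1996) and Puhalskii and Spokoiny (1998), and the theorem of Melkman and Micchelli (1979) on recovery from deterministic noise. There a few hypotheses, usually two, decide the matter. Donoho (1994) treated confidence intervals for a single linear functional. Ma, Verchand and Samworth (2024) found the joint dependence on $n$ and $b$ up to constant factors in a range of problems. To my knowledge the exact $L_2$ radius has not been found, even in white noise, when dimension and confidence make comparable contributions.

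Theorem 3.1 gives $\lambda_n(b)$ to first order for $b\le\frac12$ and $\ln(1/b)=o(n)$. It shows that $\lambda_n^K/\lambda_n\to1$ when $n^{-1/(2k+1)}\ln(1/b)$ tends to $0$ or to $\infty$, and that this fails for every other limit. In the intermediate range the radius is attained by an estimate whose kernel changes shape with the local height of the density. Theorem 7.1 is a finite sample counterpart for normal means.

The lower bounds replace the true sampling law by a less informative one whose likelihood ratio is at most about $1/b$. This device comes from the sphere packing bound of coding theory, in the form due to Haroutunian (1968). Here the altered law acts on a prior with two parts, a normal part like Pinsker's and a pair like Meyer's. Limits are taken as $n\to\infty$ unless otherwise stated, and $C$ denotes constants which do not depend on $n$.

## 2. Definition of the functions $c(A,B)$

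This section defines the weight given to a single frequency, together with the normal model which is least favorable for it. Let $A,B>0$ and $A^2+B^2\ge1$. Let $c=c(A,B)$ be the least nonnegative number such that
$$\frac{(1-c)^2}{A^2}+\frac{c^2}{B^2}\le1.\tag{2.1}$$
The left side has minimum $1/(A^2+B^2)$, attained at $B^2/(A^2+B^2)$. Hence $c$ exists, $c\le B^2/(A^2+B^2)<1$, and $c<B$. Put
$$V=(1-c^2/B^2)^{-1},\qquad \varphi=B^2\ln V=c^2+\frac{c^4}{2B^2}+\frac{c^6}{3B^4}+\cdots.$$
When $A^2+B^2>1$, so that $c<B^2$, put also
$$G=V(1-c/B^2),\qquad S=\frac{c}{G(1-c)},\qquad D=\frac{cV}{G},\qquad \kappa=(1-G)^2S+V-1-\ln V.$$
The following properties will be needed.

(2.2) $(1-c)^2V\le A^2$, with equality if $A<1$. If $A\ge1$, then $c=\varphi=S=D=\kappa=0$. Always $c\ge(1-A)_+$ and $c^2/B^2\le1/(A^2+B^2)$.

(2.3) $c$ and $\varphi$ are continuous, and nonincreasing in $A$ and in $B$. If $A<1$, then $c$ is strictly decreasing in $B$.

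(2.4) If $\theta$ is $N(0,S)$, and $Y$ given $\theta$ is $N(G\theta,V)$, then $Y$ has variance $1/(1-c)$, and $\theta$ given $Y$ is $N(cY,D)$.

(2.5) $D=A^2S+B^2\kappa+\varphi$.

(2.6) $\varphi$ is a convex function of $(A^2,B^2)$. Its gradient is $(-S,-\kappa)$ when $A\ne1$ and $A^2+B^2>1$.

Properties (2.2) and (2.3) follow directly from (2.1). The identities
$$1-cG=V(1-c),\qquad 1-G=Vc(1-c)/B^2$$
give (2.4). They also give $A^2S=(1-c)D$ and $B^2\kappa+\varphi=cD$, whose sum is (2.5).

For (2.6), note that (2.1) defines a convex set of triples $(c,A^2,B^2)$. The function $-B^2\ln(1-y/B^2)$ is convex in $(y,B^2)$ and increasing in $y$. Putting $y=c^2$ and minimizing over $c$ therefore gives a convex function. When $A<1$, differentiating $B(1-1/V)^{1/2}+AV^{-1/2}=1$ yields
$$B^2\,d\ln V=-D\{(1-c)\,d\ln A^2+c\,d\ln B^2\},$$
from which the gradient follows.

The value $B=\infty$ is allowed, with the limiting values $c=(1-A)_+$, $\varphi=c^2$, $G=V=1$ and $\kappa=B^2\kappa=0$. This is Pinsker's weight. For comparison, $B=1$ gives $c=(1-A^2)_+/(1+A^2)$.

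## 3. The class $W_{k\alpha}$ and the constant $\Phi(\gamma)$

The characteristic function $\chi$ of any $f\in W$ satisfies $\int(1+\omega^{2k})|\chi(\omega)|^2d\omega\le C$. Hence $W$ is uniformly bounded and uniformly equicontinuous, and its members vanish at infinity. Put
$$N=\sup_{f\in W}\|f\|_\infty,\qquad \alpha_f=\alpha-\|f^{(k)}\|^2.$$
The dilation $f_a(x)=af(ax)$ multiplies $\|f\|_\infty$ and $\|f\|^2$ by $a$, and $\|f^{(k)}\|^2$ by $a^{2k+1}$. Thus, with $0^0=1$,
$$\Psi:=\sup_{f\in W,\ \alpha_f>0}\|f\|_\infty^{1-m/k}\alpha_f^{m/k}=\max_{0\le a\le1}\,(aN)^{1-m/k}\{\alpha(1-a^{2k+1})\}^{m/k}.\tag{3.1}$$

Given $\tau,\nu>0$, a height $v\ge0$ and a frequency $t\ne0$, evaluate the functions of Section 2 at
$$A^2=\nu t^{2(k-m)},\qquad B^2=\tau/(vt^{2m}).$$
We write $c(v,t)$, and so on. The condition $A^2+B^2\ge1$ holds for all $t$ exactly when
$$\tau\ge v\zeta(\nu),\qquad\text{where}\quad\zeta(\nu)=\sup_t\,(t^{2m}-\nu t^{2k}).$$
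For such $v$ let
$$H(v)=H(v;\tau,\nu)=\frac1{2\pi}\int t^{2m}\varphi(v,t)\,dt.$$
By (2.2) and (2.3), $H$ is nondecreasing in $v/\tau$ and nonincreasing in $\nu$. It is finite and continuous for $0\le v<\tau/\zeta(\nu)$, and $H(0)$ is a constant times $\nu^{-(2m+1)/(2k-2m)}$. For $0\le\gamma<\infty$ define
$$J(f,\tau,\nu)=2\gamma\tau+\nu\alpha_f+\int f(x)H(f(x))\,dx,$$
$$\Phi(\gamma,f)=\inf\{J(f,\tau,\nu):\ \tau\ge\|f\|_\infty\zeta(\nu)\},\qquad \Phi(\gamma)=\sup_{f\in W}\Phi(\gamma,f).\tag{3.2}$$

**THEOREM 3.1.** *Let $0<b_n\le\frac12$ and $\ell=\ln(1/b_n)=o(n)$. Suppose that $\ell n^{-1/(2k+1)}\to\gamma\in[0,\infty]$.*

(a) *If $\gamma<\infty$, then $\lambda_n(b_n)^2\sim\Phi(\gamma)\,n^{-2(k-m)/(2k+1)}$.*

(b) *If $\gamma=\infty$, then $\lambda_n(b_n)^2\sim\Psi\,(2\ell/n)^{1-m/k}$.*

(c) *If $\gamma=0$ or $\gamma=\infty$, then $\lambda_n^K(b_n)/\lambda_n(b_n)\to1$. If $0<\gamma<\infty$, then*
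$$\liminf_n\ \lambda_n^K(b_n)/\lambda_n(b_n)>1.$$

When $\gamma=0$, the infimum in (3.2) is approached as $\tau\to\infty$, and $\Phi(0,f)$ is a constant times $\alpha_f^{(2m+1)/(2k+1)}$. Hence $\Phi(0)=\min_\nu\{\nu\alpha+H(0)\}$, which is Pinsker's constant.

For an example of (b), take $k=1$ and $m=0$. Then
$$2\|f\|_\infty^{3/2}\le\tfrac32\int f^{1/2}|f'|\le\tfrac32\alpha^{1/2},$$
with equality for a dilation of $\frac32(1-|x|)_+^2$. So $\lambda_n(b_n)^2\sim(9\alpha/2)^{1/3}\ell/n$.

The theorem is proved in Sections 4 through 6. Two lemmas about (3.2) come first.

**LEMMA 3.2.** *Let $f\in W$, $\alpha_f>0$, $v_*=\|f\|_\infty$ and $\gamma<\infty$. The infimum defining $\Phi(\gamma,f)$ is attained, with $\tau=\infty$ if $\gamma=0$. At a minimizing pair put $v=f(x)$ and*
$$O=\{(x,t):\ f(x)>0,\ t>0,\ A<1,\ A^2+B^2>1\},\qquad d\mu=dx\,dt/\pi.$$
*There are $s\ge0$ and $t_*\ge0$ such that*
$$\begin{aligned}\int_O\kappa\,d\mu+s&=2\gamma,\\ \int_Ovt^{2k}S\,d\mu+sv_*t_*^{2k}&=\alpha_f,\\ \int_Ovt^{2m}D\,d\mu+sv_*t_*^{2m}&=\Phi(\gamma,f).\end{aligned}\tag{3.3}$$

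PROOF. Let $\gamma>0$. On a sublevel set of $J$, both $\tau$ and $\nu$ are bounded above. The term $H(0)$ keeps $\nu$ away from zero, and the constraint does the same for $\tau$. By Fatou's lemma a minimizer exists.

At the minimizer, (2.6) shows that $vt^{2m}\varphi$ has gradient $-(\kappa,vt^{2k}S)$ in $(\tau,\nu)$, for almost every $(x,t)$ with $f(x)>0$. By convexity and monotone convergence, derivatives in directions interior to the constraint set may be taken under the integral sign. These derivatives of $J$ are nonnegative.

The direction $(1,1)$ shows that the first two integrals in (3.3) are finite. The remaining directions show that
$$\Big(2\gamma-\int_O\kappa\,d\mu,\ \ \alpha_f-\int_Ovt^{2k}S\,d\mu\Big)$$
vanishes at an interior minimizer, and is an inward normal at a boundary minimizer. An inward normal has the form $s(1,v_*t_*^{2k})$, where $t_*$ attains $\zeta(\nu)$, and on the boundary $\tau+\nu v_*t_*^{2k}=v_*t_*^{2m}$. This proves the first two equations. The third follows from them and (2.5).

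If $\gamma=0$, take $s=0$ and differentiate in $\nu$ alone. ∎

**LEMMA 3.3.** *Let $0<\gamma<\infty$. Then $\Phi(\gamma)<\infty$, and the following hold.*

(a) *There is $\delta>0$ such that $\Phi(\gamma,f)\le\Phi(\gamma)-\delta$ whenever $\alpha_f\le\delta$ or $\|f\|_\infty\le\delta$.*

(b) *For each $\varepsilon_0>0$ there are a finite set $\Pi$ and a number $\delta_0>0$ such that every $f\in W$ has a pair $(\tau,\nu)\in\Pi$ with*
$$\tau\ge(\|f\|_\infty+\delta_0)\zeta(\nu),\qquad J(f,\tau,\nu)\le\Phi(\gamma)+\varepsilon_0.$$

PROOF. Let $\tau_1=N$ if $m=0$, and $\tau_1=0$ otherwise. For fixed $\tau>\tau_1$ and large $\nu$ we have $\tau>N\zeta(\nu)$, and $H(N)\to0$ as $\nu\to\infty$. So for each $\varepsilon>0$ a single pair gives
$$J(f,\tau,\nu)\le2\gamma\tau_1+\varepsilon+\nu\alpha_f\qquad\text{for all }f\in W.\tag{3.4}$$
In particular $\Phi(\gamma)$ is finite.

Next, $\Phi(\gamma)>2\gamma\tau_1$. For $m\ge1$ this holds because $\Phi(\gamma)\ge\Phi(0)>0$. For $m=0$ we have $\Phi(\gamma,f)\ge2\gamma\|f\|_\infty+\Phi(0,f)$. Dilation then gives
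$$\Phi(\gamma)\ge2\gamma aN+\Phi(0)(1-a^{2k+1})^{1/(2k+1)},$$
which exceeds $2\gamma N$ when $a$ is slightly less than one. With (3.4), this proves (a) for small $\alpha_f$.

Taking Pinsker's value of $\nu$ and a small fixed $\tau$ shows that $\limsup\Phi(\gamma,f)\le\Phi(0)$ as $\|f\|_\infty\to0$. To finish (a) we must show that $\Phi(\gamma)>\Phi(0)$. The series for $\varphi$ gives
$$H(v)\ge H(0)+\frac v\tau H_1(\nu),\qquad H_1(\nu)=\frac1{4\pi}\int t^{4m}(1-A)_+^4\,dt.$$
Therefore, for fixed $f\in W$,
$$J(f_a,\tau,\nu)\ge\nu\alpha(1-a^{2k+1})+H(0)+\{8\gamma aH_1(\nu)\}^{1/2}\|f\|.$$
For $a\le\frac12$ the right side exceeds $\Phi(0)+1$ unless $\nu$ lies in a fixed compact subset of $(0,\infty)$. On that subset the term of order $a^{1/2}$ outweighs the term of order $a^{2k+1}$ when $a$ is small. This proves (a).

For (b), use the pair in (3.4) when $\alpha_f$ is small. For the remaining $f$ the minimizing pairs are bounded. Round $\tau+\varepsilon$ and $\nu$ up to multiples of $\varepsilon$. This does not increase $H$ or $\zeta$, and it increases $J$ by at most $(4\gamma+\alpha)\varepsilon$. Only finitely many pairs result, and the constraint holds with a margin $\varepsilon$. ∎

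## 4. Lower bounds for the radius

Fix $f\in W$ with $\alpha_f>0$. Suppose first that $\gamma<\infty$. Put $h=n^{-1/(2k+1)}$ and use the notation of Lemma 3.2.

*The perturbations.* For an interval $I=[a,a+L]$ choose a smooth bell $\beta_I$, equal to one on a slightly smaller interval $I'$ and to zero outside a slightly larger interval. Require $\beta_I^2(x+y)+\beta_I^2(x-y)=1$ across each endpoint $x$. The functions
$$(2/L)^{1/2}\beta_I(x)\sin\omega(x-a),\qquad \omega=\frac{\pi}{2L},\ \frac{3\pi}{2L},\ \dots,\tag{4.1}$$
are orthonormal, and their closed span contains $L_2(I')$. The same holds with cosines (Coifman and Meyer (1991)).

Take finitely many intervals whose bells have disjoint supports. For each, take a finite union $T_I$ of compact intervals with $\operatorname{supp}\beta_I\times T_I\subset O$. Let $e_1,\dots,e_p$ be the functions (4.1) with $h\omega\in T_I$, so that $p$ is of order $1/h$. For $e_j$, let $t_j=h\omega$, and let $v_j$ and $v_j^+$ be the minimum and maximum of $f$ on the support of its bell. Write $c_j=c(v_j,t_j)$, and similarly $G_j,V_j,S_j,D_j,\kappa_j$.

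Add one more function $e_0$ of the form (4.1). It lives on a separate short interval where $f$ is close to $v_*$, and $t_0$ converges to a positive number close to $t_*$. For this coordinate set
$$c_0=G_0=0,\qquad V_0=1,\qquad S_0=D_0=\kappa_0=s/h.$$

The sums $h\sum_{j\ge1}$ are Riemann sums for $\mu$ over a compact part of $O$. On $O$ the function $S$ is positive, and so is $\kappa$ if $\gamma>0$. By (3.3), for any $\varepsilon>0$ the choices can therefore be made so that
$$\lim h\sum_{j\ge0}\kappa_j<2\gamma,\qquad \lim h\sum_{j\ge0}v_j^+t_j^{2k}S_j<\alpha_f,\qquad \lim h\sum_{j\ge0}v_jt_j^{2m}D_j>\Phi(\gamma,f)-\varepsilon.\tag{4.2}$$
When $\gamma=0$, the first condition is replaced by $\kappa_j=0$ for all $j$.

Put $m_j=\int f^{1/2}e_j$ and $u_j=f^{-1/2}e_j-m_j$. With $u=(u_0,\dots,u_p)$, define
$$f_\theta=f\,(1+n^{-1/2}\theta\cdot u),\qquad\theta\in\mathbb R^{p+1}.$$
By Bessel's inequality $\sum m_j^2\to0$. Thus under $f$ the vector $u$ has mean zero and a covariance matrix which is at most $I$ and is $I+o(1)$ in operator norm. Also $\sup|u|\le Cp^{1/2}$ and $p^2/n\to0$. Hence, uniformly for $|\theta|^2\le Cp$, the function $f_\theta$ is a density and $f_\theta=(1+o(1))f$. Write $P_\theta$ for the corresponding law of the sample.

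For $0\le r\le k$ and all $\theta$,
$$(1-o(1))\sum v_jt_j^{2r}\theta_j^2\ \le\ nh^{2r}\|(f_\theta-f)^{(r)}\|^2\ \le\ (1+o(1))\sum v_j^+t_j^{2r}\theta_j^2.\tag{4.3}$$
To see this, apply Leibniz's rule. The term in which all derivatives fall on the sines is handled by orthonormality. Each $f^{1/2}\beta_I$ has $k$ derivatives in $L_2$, and the $q$th derivative of the sum of sines is bounded by $Ch^{-q-1/2}|\theta|$. So the other terms have norm $o(h^{-r}|\theta|)$, as does the contribution of the $m_j$.

For $|\theta|^2\le Cp$, the functions $(f_\theta-f)^{(k)}$ are bounded in $L_2$, while $\|f_\theta-f\|\to0$. They therefore tend weakly to zero, uniformly, and
$$\|f_\theta^{(k)}\|^2=\|f^{(k)}\|^2+\|(f_\theta-f)^{(k)}\|^2+o(1).\tag{4.4}$$

*The likelihood.* Put $Y=n^{-1/2}\sum_lu(X_l)$. The sum of the variances of the entries of $n^{-1}\sum_lu(X_l)u(X_l)^T$ is at most $Cp^2/n$. So there is an event $\Omega$ on which this matrix is $I+o(1)$, with $P_\theta(\Omega)\to1$ uniformly for $|\theta|^2\le Cp$. Expanding the logarithm gives, on $\Omega$,
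$$\ln\frac{dP_\theta}{dP_0}=\theta\cdot Y-\tfrac12|\theta|^2+o(p),\tag{4.5}$$
uniformly for $|\theta|^2$ at most any fixed multiple of $p$.

*The altered law.* Let $\theta_0=\pm(s/h)^{1/2}$ with a fair sign, and let $\theta_j$ be $N(0,S_j)$ for $j\ge1$, all independent. Given $\theta$, let the $\eta_j$ be independent $N(G_j\theta_j,V_j-1)$. Draw the sample from $f_\eta$, but keep $f_\theta^{(m)}$ as the target. Let $Q$ be the resulting joint law, restricted to $|\theta|^2+|\eta|^2\le Cp$. For large $C$ its total mass tends to one. By (4.2) through (4.4), $Q(f_\theta\notin W)\to0$.

Given $\eta$, the vector $Y$ has mean $\eta+o(p^{1/2})$ and covariance $I+o(1)$. A quadratic form in its centered version, with a matrix of bounded norm, has variance $O(p+p^2/n)$. In particular, after enlarging the constant, $Q(|Y|^2>Cp)\to0$.

Integrate (4.5) over $\eta$. On $\Omega$, the logarithm of the density of $Q(\,\cdot\mid\theta)$ with respect to $P_\theta$ is then at most
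$$\tfrac12\sum_j\big\{(Y_j-\theta_j)^2-(Y_j-G_j\theta_j)^2/V_j-\ln V_j\big\}+o(p).$$
By the moment estimates just given and Chebyshev's inequality, this equals $\frac12\sum\kappa_j+o_Q(p)$.

Suppose that an estimate has radius $r_n$ at level $b_n$ throughout $W$. If $\gamma>0$, the last density is at most $e^{\gamma'/h}$ for some $\gamma'<\gamma$, outside a set of $Q$-measure $o(1)$. Consequently
$$Q\big(\|\hat t_n-f_\theta^{(m)}\|>r_n\big)\le b_ne^{\gamma'/h}+o(1)\to0.\tag{4.6}$$
If $\gamma=0$, then $\eta=\theta$ and the left side is at most $\frac12+o(1)$.

*The error under $Q$.* Projecting $\hat t_n$ onto the affine space $\{f_\theta^{(m)}\}$ does not increase its error. Call the projection $f_{\hat\theta}^{(m)}$. The data are independent of the sign of $\theta_0$. Hence $(\hat\theta_0-\theta_0)^2\ge D_0$ with probability at least $\frac12-o(1)$, and always if $s=0$.

Consider next the event
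$$E=\Big\{\sum_{j\ge1}v_jt_j^{2m}(\hat\theta_j-\theta_j)^2\le(1-\varepsilon)\sum_{j\ge1}v_jt_j^{2m}D_j\Big\}.$$
Let $L(y)$ be the expectation of $\exp(\eta\cdot y-\frac12|\eta|^2)$ under the unrestricted law of $\eta$. By (4.5) and (2.4), the joint law of the sample and $(\theta_1,\dots,\theta_p)$ is bounded on $\Omega$ by
$$e^{o(p)}L(Y)\,dP_0\prod_{j\ge1}N(c_jY_j,D_j)(d\theta_j).$$
Whatever $\hat\theta$ is, the normal product gives $E$ probability at most $e^{-ap}$ for some $a>0$. This follows from Anderson's inequality and Chernoff's bound.

Weighting the law of $\eta_j$ by the exponential in $L(y)$ makes it $N(c_jy_j,c_j)$. So at least half of $L(y)$ comes from $|\eta|^2\le2(|y|^2+p)$. By (4.5) again, the $P_0$-integral of $L(Y)$ over $\Omega\cap\{|Y|^2\le Cp\}$ is at most $e^{o(p)}$. Hence $Q(E)\to0$.

By (4.2) and (4.3), it follows that
$$\|\hat t_n-f_\theta^{(m)}\|^2\ge(1-2\varepsilon)\{\Phi(\gamma,f)-\varepsilon\}h^{2(k-m)}$$
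with $Q$-probability at least $\frac12-o(1)$, and with probability $1-o(1)$ if $\gamma=0$. Comparison with (4.6), or its counterpart for $\gamma=0$, gives
$$\liminf h^{-2(k-m)}\lambda_n(b_n)^2\ge\Phi(\gamma,f).$$
Densities with $\alpha_f=0$ do not affect $\Phi(\gamma)$, by Lemma 3.3(a) and the formula for $\Phi(0,f)$. This proves the lower bound in Theorem 3.1(a).

*The case $\gamma=\infty$.* Now a pair suffices. Define $h$ by $nh^{2k}=2\ell$, and keep only the coordinate $e_0$. Take $v_*t_0^{2k}\to\alpha_f$ and $\theta_0^2=2\ell(1-\varepsilon)$. The function $u_0$ is bounded and $\ell=o(n)$, so $f_{\pm\theta_0}$ are densities. By (4.3) and the argument for (4.4), they lie in $W$ for large $n$. Half the distance between their $m$th derivatives has square at least
$$(1-\varepsilon-o(1))\,v_0t_0^{2m}h^{2(k-m)}.$$

Under $P_0$, any estimate misses one of the two targets by at least this half distance with probability at least $\frac12$. Also $\ln(dP_{\pm\theta_0}/dP_0)=-(1-\varepsilon+o_{P_0}(1))\ell$. The corresponding error probability under $P_{\theta_0}$ or $P_{-\theta_0}$ therefore exceeds $b_n$ for large $n$. Let $v_0\to v_*$ and $\varepsilon\to0$, and take the supremum over $f$. This gives the lower bound in Theorem 3.1(b).

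## 5. Estimates which attain the bounds

We need a deviation inequality with the normal constants. Its proof uses the Gaussian perturbation method of Catoni and Giulini (2017).

**LEMMA 5.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in a separable Hilbert space, with $\|\xi_l\|\le\sigma$. Let $\varepsilon>0$, and let $R\ge(1+\varepsilon)n\operatorname{Cov}(\xi_1)$ be an operator of trace class with $\|R\|<1$. If $\rho>0$ and $2\sigma\rho\le\ln(1+\varepsilon)$, then for every vector $\beta$,*
$$2\ln P\Big(\big\|\beta+\sum\xi_l\big\|>\rho\Big)\le-\rho^2+\langle\beta,(I-R)^{-1}\beta\rangle-\ln\det(I-R)+C_\varepsilon n\sigma^4.$$

PROOF. By projecting onto eigenvectors of $R$, it suffices to treat finite dimension. Put $q(y)=1+y+(1+\varepsilon)y^2/2$ and $y_0=\ln(1+\varepsilon)$. Then $\ln q(y)\ge y-y1\{y>y_0\}$. With $g$ standard normal, let
$$Z=E_g\Big[e^{\langle g,\beta\rangle}\prod_lq(\langle g,\xi_l\rangle)\Big].$$
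Taking first the expectation over the sample gives
$$EZ\le E_ge^{\langle g,\beta\rangle+\langle Rg,g\rangle/2}=\det(I-R)^{-1/2}\exp\{\tfrac12\langle\beta,(I-R)^{-1}\beta\rangle\}.$$

Suppose that $e=\beta+\sum\xi_l$ has norm greater than $\rho$. Shift $g$ by $w=\rho e/\|e\|$ and apply Jensen's inequality. With $y_l=\langle g+w,\xi_l\rangle$, this gives
$$\ln Z\ge\langle w,e\rangle-\tfrac12\rho^2-\sum_lE_g[y_l;\ y_l>y_0].$$
Since $|\langle w,\xi_l\rangle|\le y_0/2$, we have $y_l\le16\langle g,\xi_l\rangle^4/y_0^3$ whenever $y_l>y_0$. Thus $\ln Z\ge\frac12\rho^2-48n\sigma^4/y_0^3$. Markov's inequality completes the proof. ∎

*The estimate.* Fix $\tau$, $\nu$, a number $\bar v<\tau/\zeta(\nu)$, and a small $\varepsilon>0$. Take finitely many levels $v_j\in(0,\bar v]$, and functions $\psi_j$ with $\sum\psi_j^2=1$ and $k+1$ bounded derivatives. Let $c_j(t)=c(v_j,t)$ for $|t|>\varepsilon$, and $c_j(t)=1$ otherwise. Let $K_j$ have Fourier transform $c_j(h\omega)$. Estimate $f^{(m)}$ by the $m$th derivative of
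$$\hat f(x)=\frac1n\sum_l\sum_j\psi_j(x)K_j(x-X_l)\psi_j(X_l).\tag{5.1}$$
With one level and $\psi_1=1$, this is a kernel estimate.

Choose a Fejér kernel $F$, with spectrum in $[-M,M]$, such that $\bar f=F*f$ satisfies $\|\bar f-f\|_\infty\le\varepsilon$ for all $f\in W$. Then $\bar f\in W$. If $f_M$ denotes the part of $f$ with frequencies $|\omega|>M$, then $\|f_M^{(k)}\|^2\le\alpha_{\bar f}$.

**LEMMA 5.2.** *Suppose that $h\to0$, that $nh^{2k+1}\ge1$, and that $(1+\varepsilon)f\le v_j$ wherever $\psi_j\ne0$. For fixed $r>0$, let $\pi_n$ be the $P_f$-probability that $\|\hat f^{(m)}-f^{(m)}\|^2>(1+\varepsilon)rh^{2(k-m)}$. Then*
$$2\ln\pi_n\le-\frac{nh^{2k}}{\tau}\Big\{r-\nu\alpha_{\bar f}-\frac{1+\varepsilon}{nh^{2k+1}}\Big(\sum_jH(v_j)\int f\psi_j^2+C\varepsilon\Big)-o(1)\Big\}.\tag{5.2}$$
*This holds uniformly over such $f\in W$, and over partitions $\{\psi_j\}$ with given bounds on their derivatives. The constant $C$ depends only on $\bar v/\tau$.*

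PROOF. Write $\hat f-f=\sum\psi_jd_j$, where
$$d_j=n^{-1}\sum_lK_j(\cdot-X_l)\psi_j(X_l)-\psi_jf.$$
Let $w(t)=\max(|t|,\varepsilon)^m$, and write $[a]$ for the Fourier multiplier $a(h\omega)$. By Leibniz's rule and $\sum\psi_j^2=1$, for small $h$,
$$h^{2m}\|\hat f^{(m)}-f^{(m)}\|^2\le(1+\varepsilon)\sum_j\|[w]d_j\|^2.$$
The lower order terms are absorbed because, for $m\ge1$, $h^{2m}(1+\omega^2)^{m-1}\le C_\varepsilon h^2w(h\omega)^2$.

In the product of the spaces $L_2$, write
$$(n/\tau)^{1/2}([w]d_j)_j=\beta+\sum_l\xi_l,$$
where $\beta$ is the mean. We apply Lemma 5.1 with $\rho^2=rnh^{2k}/\tau$ and $\sigma^2=O(1/(nh))$. Both $\sigma^2\rho^2$ and $n\sigma^4$ are $O(h^{2k-1})$, so they tend to zero.

Let $U$ be the diagonal operator with entries $(v_j/\tau)^{1/2}[wc_j]$. Its norm is less than one for small $\varepsilon$, by (2.2). The operator
$$T(g_j)_j=\sum_j\{(1+\varepsilon)f/v_j\}^{1/2}\psi_jg_j$$
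is a contraction into $L_2$. Bounding variances by second moments shows that we may take $R=UT^*TU$, and $R\le U^2$.

For the bias term, (2.2) gives
$$\langle\beta,(I-R)^{-1}\beta\rangle\le\langle\beta,(I-U^2)^{-1}\beta\rangle\le\frac{\nu nh^{2k}}\tau\sum_j\big\|[1_{|t|>\varepsilon}](\psi_jf)^{(k)}\big\|^2.$$
The function $(\psi_jf)^{(k)}-\psi_jf_M^{(k)}$ has a derivative bounded in $L_2$. Its part with frequencies above $\varepsilon/h$ therefore has norm $o(1)$. So the last sum is at most $\alpha_{\bar f}+o(1)$.

For the determinant, put $\phi(x)=-\ln(1-x)$. The nonzero eigenvalues of $R$ are those of $TU^2T^*$. Since $\phi$ is convex, $\phi(0)=0$ and $\|T\|\le1$, Jensen's inequality applied to each eigenvector gives
$$-\ln\det(I-R)\le\operatorname{tr}T\phi(U^2)T^*=\sum_j\frac{1+\varepsilon}{2\pi hv_j}\int f\psi_j^2\,dx\int\phi(v_jw^2c_j^2/\tau)\,dt.$$
For $|t|>\varepsilon$ the last integrand is $\ln V=v_jt^{2m}\varphi/\tau$. The range $|t|\le\varepsilon$ contributes at most $C\varepsilon v_j/\tau$ to the integral. Lemma 5.1 now gives (5.2). ∎

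We apply the lemma in three cases. In each, $\varepsilon_0>0$ is fixed first, and $\varepsilon$ is then taken small.

*The case $\gamma=0$.* Take $nh^{2k+1}=1$, one level $v_1=2N$, and Pinsker's value of $\nu$. For large $\tau$ we have $\nu\alpha+H(2N)\le\Phi(0)+\varepsilon_0$. With $r=\Phi(0)+2\varepsilon_0$, (5.2) gives $\pi_n\le e^{-a/h}$ for some $a>0$. This is eventually less than $b_n$. So kernel estimates attain the lower bound.

*The case $\gamma=\infty$.* For $x,y\ge0$,
$$\inf\{\tau_0x+\nu y:\ \nu>0,\ \tau_0>\zeta(\nu)\}=x^{1-m/k}y^{m/k}.$$
The function $\tau_0aN+\nu\alpha(1-a^{2k+1})$ is concave in $a\in[0,1]$ and linear in $(\tau_0,\nu)$. By (3.1) and the minimax theorem (Sion (1958)), a single pair with $\tau_0>\zeta(\nu)$ satisfies
$$\tau_0\|f\|_\infty+\nu\alpha_f\le\Psi+\varepsilon_0\qquad\text{for all }f\in W.$$

Take $nh^{2k}=2\ell$, so that $h\to0$ and $nh^{2k+1}\to\infty$. Given $f$, let $v_1$ be $(1+\varepsilon)\|f\|_\infty$ rounded up to a multiple of $\varepsilon$, and put $\tau=\tau_0v_1$. Only finitely many values occur. The kernel depends on $\tau$ and $v_1$ only through their ratio, so it is the same for all $f$.

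Applying the last display to $\bar f$ gives $\tau+\nu\alpha_{\bar f}\le\Psi+\varepsilon_0+O(\varepsilon)$. With $r=\Psi+2\varepsilon_0$, (5.2) then gives $\pi_n\le b_n$. Again kernel estimates attain the lower bound.

*The case $0<\gamma<\infty$.* Set aside $n_1=\lceil n^{1/2}\rceil$ observations, and form from them the kernel estimate with kernel $F$. By the bounded differences inequality, it lies within any fixed distance of $\bar f$, except with probability $e^{-an_1}=o(b_n)$ for some $a>0$.

From a countable dense subset of $\{F*f:f\in W\}$, select a density $g$ nearly closest to this estimate. All these densities have spectrum in $[-M,M]$. So the derivatives of $g$ have nonrandom bounds, and we can arrange that
$$\|g-f\|_\infty\le2\varepsilon,\qquad|\alpha_g-\alpha_{\bar f}|\le\varepsilon,$$
except with probability $o(b_n)$. Condition on this event and on $g$. Rename the remaining sample size $n$, which changes no limits, and take $nh^{2k+1}=1$.

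Choose $(\tau,\nu)\in\Pi$ for $g$ by Lemma 3.3(b). Let $\psi$ be smooth and supported in $(-1,1)$, with $\sum_j\psi^2(\cdot-j)=1$. Put
$$\psi_j(x)=\psi(g(x)/\varepsilon-j),\qquad v_j=(1+\varepsilon)(j+3)\varepsilon,$$
discarding those $\psi_j$ which vanish identically. Where $\psi_j\ne0$ we have $(1+\varepsilon)f\le v_j\le g+C\varepsilon$. Thus Lemma 5.2 applies with $\bar v=\tau/\zeta(\nu)-\delta_0/2$.

Since $H$ is uniformly continuous on $[0,\bar v]$, the sum in (5.2) exceeds $\int fH(g)$ by at most an amount which tends to zero with $\varepsilon$. Splitting the line at $g=\varepsilon^{1/2}$ gives
$$\int(f-g)H(g)=\int(f-g)\{H(g)-H(0)\}\le2\{H(\varepsilon^{1/2})-H(0)\}+2\varepsilon^{1/2}H(\bar v).$$
So for $r=\Phi(\gamma)+2\varepsilon_0$, small $\varepsilon$ and large $n$, the braces in (5.2) are at least
$$r-J(g,\tau,\nu)+2\gamma\tau-\varepsilon_0/2\ \ge\ 2\gamma\tau+\varepsilon_0/2.$$
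As $\Pi$ is finite, $\pi_n=o(b_n)$ uniformly. This proves parts (a) and (b) of Theorem 3.1, and the first assertion of (c).

## 6. Kernel estimates in the intermediate range

Let $0<\gamma<\infty$. The best weight $c(f(x),t)$ now varies with $x$, whereas a kernel assigns one weight to each frequency. We show that the resulting loss is of first order.

Fix $f$ with $\alpha_f>0$, and use the notation and the law $Q$ of Section 4. Let a kernel estimate have radius $r_n$ at level $b_n$. Put $e=\hat t_n-f_\theta^{(m)}$ and $R_n=E_Q\|e\|^2$.

*Reduction to second moments.* Write $e=\beta+\xi$, where $\beta=K*f_\eta-f_\theta^{(m)}$ and $\xi$ is the centered sampling error. The vector $\beta$ is an affine function of normal variables and a sign. Before the restriction on $(\theta,\eta)$ is imposed, it therefore satisfies $E\|\beta\|^4\le C(E\|\beta\|^2)^2$. It follows that the restriction changes $E\|\beta\|^2$ only by a factor $1-o(1)$.

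Also,
$$E(\|\xi\|^4\mid\eta)\le C\|K\|^4/n^2,\qquad\|K\|^2=nE(\|\xi\|^2\mid\eta)+\|K*f_\eta\|^2,$$
and $\|K*f_\eta\|\le\|\beta\|+C$. Hence $E_Q\|e\|^4\le C(R_n+n^{-1})^2$. By (4.6) and Schwarz's inequality,
$$r_n^2\ge(1-o(1))R_n-o(n^{-1}).\tag{6.1}$$

*The second moment.* Let $a_j(\omega)=\int e^{i\omega x}u_j(x)f(x)\,dx$. Write the Fourier transform of $K$ as $(-i\omega)^mz(\omega)$. By Bessel's inequality and $f_\eta=(1+o(1))f$, the variance of $e^{i\omega X}$ under $f_\eta$ is at least $(1-o(1))\sum|a_j(\omega)|^2$. By (2.4) for $j\ge1$, and directly for $j=0$,
$$E|z\eta_j-\theta_j|^2+|z|^2\ge D_j+|z-c_j|^2.$$
The pairs $(\theta_j,\eta_j)$ are independent and centered. Plancherel's identity therefore gives
$$R_n\ge\frac{1-o(1)}{2\pi n}\int\omega^{2m}\sum_j|a_j(\omega)|^2\big\{D_j+|z(\omega)-c_j|^2\big\}\,d\omega.\tag{6.2}$$
By (4.3) and (4.2), the terms $D_j$ contribute at least $\{\Phi(\gamma,f)-\varepsilon-o(1)\}h^{2(k-m)}$.

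For the other terms put $\omega=t/h$, with $|t|$ interior to $T_I$. Up to an error which tends to zero in $\ell_2$, the $a_j(\omega)$ belonging to $I$ are coefficients of $f^{1/2}e^{i\omega x}$ in the system (4.1). The squared moduli of all the coefficients in that system sum to at least $\int_{I'}f$. Integration by parts bounds the coefficient at frequency $\omega'$ by $C/\big||\omega|-\omega'\big|$. Thus asymptotically the whole sum comes from indices with $t_j\to|t|$.

Minimize over $z$ at each frequency in (6.2), and use Fatou's lemma. Then let the intervals shrink and the rectangles exhaust $O$, and use Fatou's lemma again. With (6.1) this yields
$$\liminf h^{-2(k-m)}\lambda_n^K(b_n)^2\ge\Phi(\gamma,f)+\frac1{2\pi}\int t^{2m}\operatorname{Var}_f\{c(f(X),t)\}\,dt.\tag{6.3}$$
Here $X$ has density $f$, and $c$ is evaluated at the minimizing pair for $f$.

*A uniform gap.* Take a sequence of densities with $\Phi(\gamma,f)\to\Phi(\gamma)$. By Lemma 3.3(a), $\alpha_f$ and $v_*$ stay away from zero. As in Lemma 3.2, the minimizing pairs then stay in a compact subset of $(0,\infty)^2$. Pass to a subsequence along which $\tau$, $\nu$ and $v_*$ converge.

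Each density takes all values in $(0,v_*]$. By equicontinuity, $f(X)$ therefore falls in each of the intervals $[v_*/5,2v_*/5]$ and $[3v_*/5,4v_*/5]$ with probability bounded away from zero. By (2.3), $c(3v_*/5,t)-c(2v_*/5,t)$ is bounded away from zero on some fixed interval of frequencies.

The integral in (6.3) is thus at least some $\Delta>0$ along the subsequence. The left side of (6.3) is at least $\Phi(\gamma)+\Delta$, and the proof of Theorem 3.1 is complete. ∎

## 7. Other classes of distributions and other pseudometrics

The union of a normal prior with a pair does not depend on Fourier analysis. Let $Y$ be $N(\theta,I)$ in $\mathbb R^p$, where $\theta$ lies in the ellipsoid $|L\theta|\le1$ and $L$ is invertible. The error of an estimate is $|\hat t-T\theta|$, where $T$ is any matrix. No relation between $L$ and $T$ is assumed. Define $\lambda(b)$ as in (1.1), and define $\lambda^{\rm lin}(b)$ by allowing only linear estimates.

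For a centered jointly normal pair $(\theta,Y)$, with $V=\operatorname{Cov}(Y\mid\theta)$, put
$$D=\min_KE|KY-T\theta|^2,\qquad q=E|L\theta|^2,\qquad\kappa=E|Y-\theta|^2-p-\ln\det V.$$
The minimum is over matrices $K$. The number $\kappa/2$ is the mean relative entropy of the conditional law of $Y$ with respect to $N(\theta,I)$.

As functions of the joint covariance matrix, $D$ and $\ln\det V$ are infima of concave upper semicontinuous functions. The set $\{q\le1,\kappa\le2\ell\}$ is therefore convex and closed. It is bounded because $V\le\operatorname{Cov}(Y-\theta)$. Define
$$r=\max\{D:\ q\le1,\ \kappa\le2\ell\},\qquad\ell=\ln(1/b).\tag{7.1}$$
A related extremal problem, with a given normal prior, occurs in the robust estimation theory of Levy and Nikoukhah (2004).

**THEOREM 7.1.** *There is an absolute constant $C$ such that, for all $p$, $L$, $T$ and $0<b\le\frac12$,*
$$(1-C\ell^{-1/5})\,r\le\lambda(b)^2\le\lambda^{\rm lin}(b)^2\le r.$$

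PROOF. *Upper bound.* Let $r'>r$. By the minimax theorem, some $K$ has $E|KY-T\theta|^2\le r'$ for every pair allowed in (7.1). Suppose that $|KY-T\theta_0|^2>r'$ has probability greater than $b$ at a point $\theta_0$ of the ellipsoid.

Condition $N(\theta_0,I)$ on this event, and let $\mu_0$ and $V_0$ be the resulting mean and covariance. The conditioned law has relative entropy at most $\ell$ with respect to $N(\theta_0,I)$. So does $N(\mu_0,V_0)$, since normal laws maximize entropy.

With $g$ a standard normal scalar, take $\theta=g\theta_0$, and let $Y$ be $g\mu_0$ plus an independent $N(0,V_0)$ vector. This pair is allowed in (7.1), yet $E|KY-T\theta|^2>r'$. This is a contradiction.

*Lower bound.* Assume $r>0$, and let $\varepsilon=C_0\ell^{-1/5}$ with $C_0$ a large absolute constant. We may assume $\varepsilon<\frac14$. Maximize
$$D-\varepsilon r\{q+\kappa/(2\ell)\}\qquad\text{subject to}\qquad q\le1-\varepsilon,\quad\kappa\le2\ell(1-\varepsilon).$$
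The null pair, in which $\theta=0$ and $Y$ is $N(0,I)$, has $D=q=\kappa=0$. Mixing its covariance with that of a solution of (7.1) shows that the maximizer has $(1-3\varepsilon)r\le D\le r$.

The null pair is strictly feasible. By Lagrange duality, the maximizer therefore also maximizes $D-\nu q-\tau\kappa$ without constraints, where
$$\nu\ge\varepsilon r,\qquad\varepsilon r/(2\ell)\le\tau\le r/\ell.$$
For the last inequality, either $\tau=\varepsilon r/(2\ell)$ or the constraint on $\kappa$ is active. In the second case, comparison with the null pair gives $\tau\kappa\le r$.

Write $\theta=FY+Z$ with $Z$ independent of $Y$, and put $R=\nu L^TL+\tau I$. Up to a constant, the Lagrangian equals
$$E|TZ|^2-EZ^TRZ-E\{\nu|LFY|^2+\tau|Y-FY|^2\}+\tau\ln\det\operatorname{Cov}Y-2\tau\mathcal I,$$
where $\mathcal I$ is the mutual information of $\theta$ and $Y$. It is finite, so $FY$ lies in the support of $Z$. On that subspace, $2\mathcal I=\ln\det\operatorname{Cov}\theta-\ln\det\operatorname{Cov}Z$.

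Write $Z=\sum g_jz_j$, with independent standard normal $g_j$ and nonzero $R$-orthogonal $z_j$. Put $\mu_j=z_j^TRz_j$. Three variations, each with $F$ fixed, give the following facts.

(i) Adding independent normal noise to $Z$ does not increase $\mathcal I$. Hence $T^TT\le R$.

(ii) Multiplying the variance of $g_j$ by $s<1$ increases $2\mathcal I$ by at most $\ln(1/s)$. Letting $s\to1$ gives $\mu_j\le\tau+|Tz_j|^2$.

(iii) Shrinking one standardized coordinate of $Y$ does not increase $\mathcal I$. Hence the quadratic form in braces, written in standardized coordinates, has eigenvalues at most $\tau$.

We now replace the large components of $Z$ by a pair. Put $M=8/\varepsilon^2$, $s_j=\min(1,M\tau/\mu_j)$ and $Z'=\sum s_j^{1/2}g_jz_j$. By (ii),
$$\sum_j\ln(1/s_j)\le\sum_{\mu_j>M\tau}\frac{\mu_j}{M\tau}\le\frac{2r}{M\tau}\le\frac{\varepsilon\ell}2.\tag{7.2}$$

Let $\Gamma=\operatorname{Cov}Z-\operatorname{Cov}Z'$. There is a vector $z$ with
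$$|z|^2=\operatorname{tr}\Gamma,\qquad|Lz|^2=\operatorname{tr}L\Gamma L^T,\qquad|Tz|^2\ge\operatorname{tr}T\Gamma T^T.$$
To find it, maximize the third trace over nonnegative definite matrices with the first two traces fixed. The maximum is attained at an extreme point. An extreme point has rank at most one, because the symmetric matrices on a plane form a space of dimension three; compare Pataki (1998).

Put $\theta'=FY+Z'$ and $\theta''=\theta'\pm z$, with an independent fair sign. Then $E|L\theta''|^2=q$ and $E|Y-\theta''|^2=E|Y-\theta|^2$. By (i), (iii) and the choice of the $s_j$,
$$\|\operatorname{Cov}L\theta'\|\le(M+1)\tau/\nu,\qquad\|\operatorname{Cov}(Y-\theta')\|\le M+1,\qquad\|\operatorname{Cov}TZ'\|\le M\tau.$$
Every normal vector $X$ satisfies
$$\operatorname{Var}|X|^2\le4\|\operatorname{Cov}X\|\,E|X|^2.\tag{7.3}$$
Applying this for each sign shows that $\theta''$ lies in the ellipsoid, except with probability at most $C/(\varepsilon^5\ell)$.

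Given $\theta'$ and the sign, $Y$ is normal, say $N(\theta''+a,V')$. Let $\Lambda$ be the log likelihood ratio of this law to $N(\theta'',I)$. With $\xi=Y-\theta''-a$,
$$2\Lambda=|a|^2+2a\cdot\xi+\xi^T(I-V'^{-1})\xi-\ln\det V'.$$
By (ii) and (7.2),
$$2E\Lambda=E|a|^2+\operatorname{tr}(V'-I-\ln V')\le2\ell(1-3\varepsilon/4).$$
Both $V'$ and the covariance of $a$ given the sign have norm at most $M+1$. Also $(x-1)^2\le2(M+1)(x-1-\ln x)$ for $0<x\le M+1$. With (7.3), these facts give $\operatorname{Var}\Lambda\le CM\ell$. Hence $\Lambda\le\ell(1-\varepsilon/2)$, except with probability at most $C/(\varepsilon^4\ell)$.

Finally, let $\hat t$ be any estimate. Given $Y$, at least one sign has $|TFY\pm Tz-\hat t|\ge|Tz|$. For that sign, the conditional mean of $|T\theta''-\hat t|^2$ is at least $D$. By (7.3), the squared error then exceeds $(1-\varepsilon)D$, except with conditional probability at most $C/(\varepsilon^4\ell)$.

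If $C_0$ is large, the following therefore hold together with probability at least $\frac14$:
$$|L\theta''|\le1,\qquad\Lambda\le\ell(1-\varepsilon/2),\qquad|\hat t-T\theta''|^2>(1-4\varepsilon)r.$$
Change the conditional law of $Y$ back to $N(\theta'',I)$. At some point of the ellipsoid, the squared error then exceeds $(1-4\varepsilon)r$ with probability at least $\frac14e^{\varepsilon\ell/2}b>b$. ∎

Several questions are not settled here. The supremum in (3.2) has not been evaluated in closed form. The estimates depend on $k$, $\alpha$ and $b$, and Theorem 3.1(c) does not cover kernels chosen from the data. For densities, error probabilities $e^{-an}$ with $a$ fixed lie outside the range treated, as do pseudometrics other than integrated square error.
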